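# A Short Proof of Fast Rates for Contextual Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Kallus, and Mao showed that, in contextual linear optimization with noise exponent $\alpha$, plugging in a least-squares estimate yields regret of order $n^{-(1+\alpha)/2}$, up to logarithms. The best rate guaranteed by a well-specified policy class alone is $n^{-(1+\alpha)/(2+\alpha)}$. Their upper bounds rest on localized complexities, chaining, and concentration of empirical processes. We derive both bounds from the fact that $(1-a)(1+b)$ averages to $1-ab$ when $a$ and $b$ are swapped at random. The only outside results needed for the plug-in theorem are Hoeffding's lemma and Sauer's lemma. The argument also gives explicit constants, removes a star-shape assumption, and halves the exponent of the recovery constant.

## 1. Introduction

Decisions with uncertain costs can often be improved by first observing features that predict those costs. When the costs are linear, this leads to the contextual linear optimization (CLO) problem:

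$$\pi^*(x)\in\mathcal Z^*(x)=\arg\min_{z\in\mathcal Z}f^*(x)^\top z,\qquad f^*(x)=\mathbb E[Y\mid X=x].$$

The features $X$ lie in $\mathbb R^p$, and the costs $Y$ lie in the Euclidean unit ball $\mathcal Y\subset\mathbb R^d$. The feasible set $\mathcal Z$ is a polytope with vertex set $\mathcal Z^\angle$, and its points have norm at most $B$. We observe $n$ independent copies $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ of $(X,Y)$. A policy $\hat\pi$ learned from them is judged by

$$\operatorname{Regret}(\hat\pi)=\mathbb E_{\mathcal D}\mathbb E_X\big[f^*(X)^\top(\hat\pi(X)-\pi^*(X))\big].$$

For a predictor $f$, let $\pi_f(x)$ be the first vertex, in a fixed ordering, that minimizes $f(x)^\top z$. Given a class $\mathcal F\subseteq[\mathbb R^p\to\mathcal Y]$, the **estimate-then-optimize (ETO)** policy is $\hat\pi^{\rm ETO}_{\mathcal F}=\pi_{\hat f_{\mathcal F}}$, where

$$\hat f_{\mathcal F}\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\|Y_i-f(X_i)\|^2.$$

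The **empirical risk minimization (ERM)** policy $\hat\pi^{\rm ERM}_\Pi$ minimizes $\sum_iY_i^\top\pi(X_i)$ over a policy class $\Pi$. Taking $\Pi$ to be $\Pi_{\mathcal F}=\{\pi_f:f\in\mathcal F\}$ gives the **induced ERM (IERM)** policy $\hat\pi^{\rm IERM}_{\mathcal F}$.

The main result of Hu, Kallus, and Mao (2022), henceforth HKM, is the fast rate for ETO. In their August 2021 version it consists of Theorem 8 and Corollary 4, and most of the work lies in the least-squares bound of their Theorem 5. They contrast it with upper and lower bounds for ERM and IERM (their Theorems 6 and 7 and Corollary 3). We prove all of these results. Our upper bounds come from one observation:

> *In a well-specified model, the excess risk is nonnegative at every $x$, and so one random swap of the features can do the work of localization.*

### 1.1. Background and Relevant Literature

**Contextual linear optimization and classification.** Elmachtoub and Grigas (2022) developed the integrated approach to CLO. Hu et al. (2024) extend the fast IERM rates to misspecified models and partial feedback. Wan and Liu (2026) analyze another training method under HKM's dimension and star-shape conditions.

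The passage from estimation error to fast plug-in regret goes back to Audibert and Tsybakov (2007). They handle pointwise tail bounds by peeling (their Lemma 3.1), which HKM adapt, and they handle uniform error bounds by a direct comparison (their Section 5). We reduce the first case to the second by stochastic domination.

**Least squares.** For scalar responses, fast rates without a star shape are classical (Györfi et al. 2002, Chapter 11). They are proved from relative deviation inequalities and covering bounds. Liang et al. (2015) replace localization by offset Rademacher complexity, using contraction for bounds in expectation and a lower isometry condition for tails. Kanade et al. (2022) obtain exponential tails from an exponential Efron–Stein inequality. Klusowski and Barron (2016) use an independent copy of the features alone, as we do, with separate lemmas for the design and the noise.

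**Ghost samples and exponential moments.** Swapping with a ghost sample is due to Vapnik and Chervonenkis (1971). Summing exponential moments of an excess loss is familiar from Barron and Cover (1991) and Zhang (2006). Our condition (2) below is a pointwise version of the central conditions of van Erven et al. (2015) and Wu et al. (2023).

Closest to our Lemma 1 are the exponential swap inequalities of Steinke and Zakynthinou (2020) and Hellström and Durisi (2020, Theorem 1). These concern nonnegative losses, whereas an observed excess loss can have either sign. Grünwald et al. (2021) treat signed excess losses using a further technical lemma and a Bernstein condition. We instead integrate out the response before swapping, which restores nonnegativity. We also use linear ghost factors, so that both the swap and the integration over the ghost sample are identities.

### 1.2. A Simple Example

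The idea is easiest to see without noise. Let $p=1$ and $\mathcal Z=[-1,1]$, and let $\Pi$ consist of the thresholds $x\mapsto2\,\mathbb I\{x\le\theta\}-1$. Suppose $Y=-\pi^*(X)$ with $\pi^*\in\Pi$. Write $a_\pi(x)=\mathbb I\{\pi(x)\ne\pi^*(x)\}$, draw fresh features $X_1',\dots,X_n'$, and set

$$M_\pi=\prod_{i=1}^n\big(1-a_\pi(X_i)\big)\big(1+a_\pi(X_i')\big).$$

We evaluate the mean of $M_{\hat\pi}$ for the ERM policy $\hat\pi$ in two ways. First, $\hat\pi$ makes no mistakes on the data, so $\mathbb E[M_{\hat\pi}\mid\mathcal D]=(1+\mathbb E_Xa_{\hat\pi}(X))^n$. Second, given the unordered pairs $\{X_i,X_i'\}$, only $2n+1$ thresholds can be told apart. Each has $M_\pi$ with conditional mean at most one, because

$$\tfrac12(1-a)(1+b)+\tfrac12(1-b)(1+a)=1-ab\le1\qquad\text{for }a,b\ge0.\tag{1}$$

Hence $\mathbb E_{\mathcal D}(1+\mathbb E_Xa_{\hat\pi}(X))^n\le2n+1$, which gives regret $O(\log(n)/n)$. To allow for noise, we replace $1-a_\pi(X_i)$ by a random factor whose conditional mean is no larger.

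## 2. An Exponential Inequality

We first state the general form of this argument and apply it to least squares. All proofs are in Appendix A. Throughout, empirical minimizers are assumed to exist, and all functions are measurable (jointly in $\mathcal D$ and $x$ when they depend on the data).

For a class $\mathcal G$ of functions on $\mathbb R^p$, let $N(\mathcal G)$ be the largest number of distinct restrictions of $\mathcal G$ to $2n$ points.

**Lemma 1.** *Let $\mathcal S$ be finite and $\mathcal G\subseteq[\mathbb R^p\to\mathcal S]$. Suppose $\ell(s,x,y)\in\mathbb R$ and $r(s,x)\in[0,1]$ satisfy*

$$\mathbb E\big[e^{-\ell(s,x,Y)}\mid X=x\big]\le e^{-r(s,x)}\tag{2}$$

*for all $s\in\mathcal S$ and almost all $x$. Then every data-dependent $\hat g\in\mathcal G$ satisfies*

$$\mathbb E_{\mathcal D}\exp\Big(\frac n3\,\mathbb E_X\,r(\hat g(X),X)-\sum_{i=1}^n\ell(\hat g(X_i),X_i,Y_i)\Big)\le N(\mathcal G).$$

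We control $N(\mathcal G)$ using the notion of complexity introduced by HKM.

**Definition 1.** The VC-linear-subgraph dimension of $\mathcal F$ is the VC dimension of the family of sets $\{(x,\beta,t):\beta^\top f(x)\le t\}\subseteq\mathbb R^{p+d+1}$, indexed by $f\in\mathcal F$.

**Assumption 1 (Hypothesis class).** The class $\mathcal F$ contains $f^*$, and its VC-linear-subgraph dimension is at most $\nu$, where $\nu\ge1$.

Let $\mathcal E=\mathbb E_X\|\hat f_{\mathcal F}(X)-f^*(X)\|^2$. Rounding $\mathcal F$ to a grid and applying Lemma 1 to the excess squared loss gives the following.

**Theorem 1.** *Under Assumption 1,*

$$\mathbb E_{\mathcal D}\exp(n\mathcal E/24)\le(nd+1)^{5\nu}.$$

For $0<\delta\le1/(nd+1)$, Markov's inequality then gives $\mathbb P(n\mathcal E/24>6\nu\log(1/\delta))\le\delta^\nu$. So, with probability at least $1-\delta^\nu$,

$$\mathbb E_X\|\hat f_{\mathcal F}(X)-f^*(X)\|\le\sqrt{\mathcal E}\le12\sqrt{\nu\log(1/\delta)/n}.$$

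This is HKM's Theorem 5, without its requirement that $\mathcal F$ be star shaped at $f^*$.

## 3. Fast (Noise-Dependent) Rates

Fast regret rates require that near-ties between decisions be rare. Let $\Delta(x)$ be the smallest positive value of $f^*(x)^\top(z-\pi^*(x))$ over $z\in\mathcal Z^\angle$, with $\Delta(x)=0$ if there is none.

**Assumption 2 (Noise condition).** There are $\alpha,\gamma\ge0$ such that $\mathbb P(0<\Delta(X)\le\delta)\le(\gamma\delta/B)^\alpha$ for all $\delta>0$.

### 3.1. Fast Rates for ERM and IERM

Policies already take finitely many values, so Lemma 1 applies to them without rounding.

**Theorem 2.** *Suppose Assumption 2 holds, $|\mathcal Z^*(X)|=1$ almost surely, and $\pi^*\in\Pi\subseteq[\mathbb R^p\to\mathcal Z^\angle]$. Then*

$$\operatorname{Regret}(\hat\pi^{\rm ERM}_\Pi)\le\big(12+6(2\gamma)^\alpha\big)B\left(\frac{\log N(\Pi)}n\right)^{\frac{1+\alpha}{2+\alpha}}.$$

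**Definition 2.** The Natarajan dimension of $\Pi$ is the largest $\eta$ for which there are points $x_1,\dots,x_\eta$ and vertices $z_i^+\ne z_i^-$ with the following property: for every sign vector $b$, some $\pi\in\Pi$ has $\pi(x_i)=z_i^{b_i}$ for all $i$.

**Corollary 1.** *Suppose Assumption 2 holds and $|\mathcal Z^*(X)|=1$ almost surely. If $\Pi\subseteq[\mathbb R^p\to\mathcal Z^\angle]$ contains $\pi^*$ and has Natarajan dimension at most $\eta$, then*

$$\operatorname{Regret}(\hat\pi^{\rm ERM}_\Pi)\le\big(12+6(2\gamma)^\alpha\big)B\left(\frac{\eta\log(2n|\mathcal Z^\angle|^2)}n\right)^{\frac{1+\alpha}{2+\alpha}}.$$

*Under Assumption 1, $\hat\pi^{\rm IERM}_{\mathcal F}$ obeys the same bound with $\nu$ in place of $\eta$.*

Since $\log(2n|\mathcal Z^\angle|^2)\le6\log(|\mathcal Z^\angle|+1)\log(n+1)$, this implies HKM's Theorem 6 and Corollary 3. Their product of logarithms becomes a sum.

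To complete the comparison, we include the matching lower bound. Let $\rho>0$ be the smallest distance from a vertex of $\mathcal Z$ to the convex hull of the other vertices.

**Theorem 3.** *Fix $\alpha\ge0$, integers $n\ge\eta\ge2$, and a class $\Pi\subseteq[\mathbb R^p\to\mathcal Z^\angle]$ of Natarajan dimension at least $\eta$. For every algorithm $\mathcal D\mapsto\hat\pi\in\Pi$, there is a distribution on $\mathbb R^p\times\mathcal Y$ under which $\pi^*\in\Pi$, Assumption 2 holds with $\gamma=B/\rho$, and*

$$\operatorname{Regret}(\hat\pi)\ge\frac\rho{64}\left(\frac{\eta-1}n\right)^{\frac{1+\alpha}{2+\alpha}}.$$

This is HKM's Theorem 7 with a larger constant and a wider range of $n$. As in their proof, the distribution depends on $n$. That is unavoidable: for a fixed distribution and a finite $\Pi\ni\pi^*$, the regret of ERM decays exponentially.

### 3.2. Fast Rates for ETO

We now turn to the main result. The first step, HKM's Theorem 8, applies to any estimator.

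**Theorem 4.** *Suppose Assumption 2 holds, and that for some $C_1,C_2,a_n>0$ the estimator $\hat f$ satisfies*

$$\mathbb P\big(\|\hat f(x)-f^*(x)\|\ge\delta\big)\le C_1e^{-C_2a_n\delta^2}$$

*for all $\delta>0$ and almost all $x$. Then*

$$\operatorname{Regret}(\pi_{\hat f})\le2C_1\,\Gamma\!\left(\tfrac{3+\alpha}2\right)(2\gamma)^\alpha B\,(C_2a_n)^{-\frac{1+\alpha}2}.$$

HKM's recovery condition converts Theorem 1 into a pointwise bound of this form.

**Assumption 3 (Recovery).** There is a $\kappa$ such that each $f\in\mathcal F$ satisfies $\|f(x)-f^*(x)\|^2\le\kappa\,\mathbb E\|f(X)-f^*(X)\|^2$ for almost all $x$.

**Corollary 2 (Main result).** *Under Assumptions 1, 2, and 3,*

$$\operatorname{Regret}(\hat\pi^{\rm ETO}_{\mathcal F})\le2e\,\Gamma\!\left(\tfrac{3+\alpha}2\right)(2\gamma)^\alpha B\left(\frac{120\,\kappa\,\nu\log(nd+1)}n\right)^{\frac{1+\alpha}2}.$$

If $\kappa<1$, integrating Assumption 3 shows that every $f\in\mathcal F$ equals $f^*$ almost everywhere, so the regret is zero. Otherwise $\kappa^{(1+\alpha)/2}\le\kappa^{1+\alpha}$. Corollary 2 therefore implies HKM's Corollary 4, which has the factor $\kappa^{1+\alpha}$ and also assumes a star shape.

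## 4. Considerations for Comparing the Proofs

**Ingredients.** HKM reach their least-squares bound through nine lemmas. These involve the entropy method, Talagrand's inequality, vector contraction, chaining, and a comparison of empirical and population critical radii. Lemma 1 and a count of rounded functions replace all of them. The same lemma replaces the separate localization argument for ERM. It also bounds the population error directly, so there is no need to compare empirical and population norms or to prove concentration around an expected supremum.

**Hypothesis classes.** We never rescale a function, so we need no star shape. Theorem 1 thus covers least squares over the trees of HKM's Example 2 without enlarging the class.

**Limitations.** Identity (1) is useful because $r\ge0$ at every $x$. This generally fails when the comparator is the best member of a misspecified class. Counting also costs a logarithm. That logarithm is already present in the results reproved here, but we do not recover HKM's side results that avoid it, namely the slow ERM rate and the linear case. Nor do we revisit their kernel and local polynomial estimators.

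## 5. Concluding Remarks

The fast rates for ETO and IERM follow from the same inequality, which shows where they differ. The squared loss satisfies (2) at a fixed scale, and Assumptions 2 and 3 then raise the resulting $n^{-1/2}$ error to the power $1+\alpha$. The decision cost, multiplied by $t$, satisfies (2) only after a charge for near-ties of order $t^{2+\alpha}$ per observation. Balancing that charge against $\log N(\Pi)/n$ produces the smaller exponent $(1+\alpha)/(2+\alpha)$.

## References

Anthony M, Bartlett PL (1999) *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Audibert JY, Tsybakov AB (2007) Fast learning rates for plug-in classifiers. *Ann. Statist.* 35(2):608–633.

Barron AR, Cover TM (1991) Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37(4):1034–1054.

Elmachtoub AN, Grigas P (2022) Smart "predict, then optimize." *Management Sci.* 68(1):9–26.

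Grünwald P, Steinke T, Zakynthinou L (2021) PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes. *COLT*. arXiv:2106.09683.

Györfi L, Kohler M, Krzyżak A, Walk H (2002) *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hellström F, Durisi G (2020) Fast-rate loss bounds via conditional information measures with applications to neural networks. arXiv:2010.11552.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30.

Hu Y, Kallus N, Mao X (2022) Fast rates for contextual linear optimization. *Management Sci.* 68(6). arXiv:2011.03030.

Hu Y, Kallus N, Mao X, Wu Y (2024) Contextual linear optimization under partial feedback. arXiv:2405.16564.

Kanade V, Rebeschini P, Vaškevičius T (2022) Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

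Klusowski JM, Barron AR (2016) Risk bounds for high-dimensional ridge function combinations including neural networks. arXiv:1607.01434.

Liang T, Rakhlin A, Sridharan K (2015) Learning with square loss: Localization through offset Rademacher complexity. *COLT*. arXiv:1502.06134.

Sauer N (1972) On the density of families of sets. *J. Combin. Theory Ser. A* 13:145–147.

Shalev-Shwartz S, Ben-David S (2014) *Understanding Machine Learning*. Cambridge University Press.

Steinke T, Zakynthinou L (2020) Reasoning about generalization via conditional mutual information. *COLT*. arXiv:2001.09122.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer.

van Erven T, Grünwald PD, Mehta NA, Reid MD, Williamson RC (2015) Fast rates in statistical and online learning. arXiv:1507.02592.

Vapnik VN, Chervonenkis AY (1971) On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16(2):264–280.

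Wan B, Liu M (2026) A solver-free training method for predict-then-optimize. arXiv:2606.19587.

Wu X, Manton JH, Aickelin U, Zhu J (2023) Fast rate information-theoretic bounds on generalization errors. arXiv:2303.14658.

Zhang T (2006) Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory* 52(4):1307–1321.

## Appendix A. Proofs

### A.1. Preliminaries

We use three classical facts. The third is needed only for general policy classes in Corollary 1.

*Hoeffding's lemma* (Hoeffding 1963). A random variable $W\in[a,b]$ satisfies $\mathbb Ee^{W-\mathbb EW}\le e^{(b-a)^2/8}$. Since $|v^\top Y|\le\|v\|$, it follows that

$$\mathbb E\big[e^{v^\top(Y-f^*(x))}\mid X=x\big]\le e^{\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^d.\tag{3}$$

*Sauer's lemma* (Sauer 1972). A family of sets with VC dimension at most $\nu$ picks out at most $(k+1)^\nu$ subsets of any $k$ points. Under Assumption 1, any $k$ queries of the form "$\beta^\top f(x)\le t$?" therefore have at most $(k+1)^\nu$ answer patterns as $f$ ranges over $\mathcal F$.

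*Natarajan's lemma* (Shalev-Shwartz and Ben-David 2014, Lemma 29.4). A class of functions into a $K$-element set with Natarajan dimension at most $\eta$ has at most $(kK^2)^\eta$ restrictions to any $k$ points.

### A.2. The Exponential Inequality (Section 2)

**Proof of Lemma 1.** Draw independent copies $U_1,V_1,\dots,U_n,V_n$ of $X$. Using independent fair coins, let $(X_i,X_i')$ be either $(U_i,V_i)$ or $(V_i,U_i)$. Then draw each $Y_i$ independently from the law of $Y$ given $X=X_i$. The data $\mathcal D$ have the correct distribution, and the $X_i'$ are independent copies of $X$ that are independent of $\mathcal D$.

For $g\in\mathcal G$, set $a_g(x)=r(g(x),x)/2\ge0$ and

$$M_g=\prod_{i=1}^ne^{-\ell(g(X_i),X_i,Y_i)}\big(1+a_g(X_i')\big).$$

We will use $e^{-u}\le1-u/2$ and $e^{u/3}\le1+u/2$ for $u\in[0,1]$. Both hold at the endpoints, and hence throughout by convexity.

First condition on $(U,V)$. For fixed $g$, the $n$ factors of $M_g$ are independent. By (2), integrating out $Y_i$ bounds the $i$th factor by $(1-a_g(X_i))(1+a_g(X_i'))$. By (1), the average of this over the $i$th coin is $1-a_g(U_i)a_g(V_i)\le1$. Thus $\mathbb E[M_g\mid U,V]\le1$.

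Now $M_g$ depends on $g$ only through its restriction to the $2n$ points $(U,V)$. So $M_{\hat g}$ is at most the sum of $M_g$ over one representative of each restriction. This gives $\mathbb E[M_{\hat g}\mid U,V]\le N(\mathcal G)$.

Next condition on $\mathcal D$ instead. This fixes $\hat g$, and

$$\mathbb E\Big[\prod_{i=1}^n\big(1+a_{\hat g}(X_i')\big)\,\Big|\,\mathcal D\Big]=\big(1+\mathbb E_Xa_{\hat g}(X)\big)^n\ge\exp\Big(\frac n3\,\mathbb E_Xr(\hat g(X),X)\Big).$$

The expectation in the lemma is therefore at most $\mathbb EM_{\hat g}\le N(\mathcal G)$. ∎

**Proof of Theorem 1.** We begin with a standard quantization (cf. Anthony and Bartlett 1999, Chapter 12). Let $m=nd$, and obtain $[f]$ from $f$ by rounding each coordinate toward zero to a multiple of $1/m$. Then $[f]$ takes values in the finite set $\mathcal S=\mathcal Y\cap m^{-1}\mathbb Z^d$, and $\|[f](x)-f(x)\|\le1/n$.

The value $[f](x)$ is determined by the $2dm$ queries "$\pm f_j(x)\le-k/m$?", where $1\le j\le d$ and $1\le k\le m$. On $2n$ points there are $4m^2$ such queries. By Sauer's lemma, $\mathcal G=\{[f]:f\in\mathcal F\}$ satisfies

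$$N(\mathcal G)\le(4m^2+1)^\nu\le(m+1)^{3\nu}.$$

Writing $h=s-f^*(x)$, take

$$\ell(s,x,y)=\frac{\|y-s\|^2-\|y-f^*(x)\|^2}4=\frac{\|h\|^2}4-\frac{h^\top(y-f^*(x))}2,\qquad r(s,x)=\frac{\|h\|^2}8\le\frac12.$$

Condition (2) is then (3) with $v=h/2$.

Let $\hat g=[\hat f_{\mathcal F}]$. For $y\in\mathcal Y$, the map $s\mapsto\|y-s\|^2$ is $4$-Lipschitz on $\mathcal Y$, so rounding changes it by at most $4/n$. Also, $\hat f_{\mathcal F}$ fits the data at least as well as $f^*\in\mathcal F$. Hence

$$\sum_{i=1}^n\ell(\hat g(X_i),X_i,Y_i)\le1,\qquad\frac n3\,\mathbb E_Xr(\hat g(X),X)\ge\frac{n\mathcal E}{24}-\frac16.$$

Lemma 1 gives $\mathbb E_{\mathcal D}e^{n\mathcal E/24}\le e^{7/6}(m+1)^{3\nu}$. Finally, $e^{7/6}<4\le(m+1)^{2\nu}$. ∎

### A.3. Fast Rates for ERM and IERM (Section 3.1)

**Proof of Theorem 2.** Define $t\ge0$ by $nt^{2+\alpha}=\log N(\Pi)$. If $t=0$, then $\Pi=\{\pi^*\}$. If $t>1$, the claim holds because regret never exceeds $2B$. So assume $0<t\le1$.

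For a vertex $z$, write

$$u=\frac{z-\pi^*(x)}{2B},\qquad\mu=f^*(x)^\top u\in[0,1],\qquad J(x)=\mathbb I\{0<\Delta(x)\le2Bt\}.$$

Whenever $|\mathcal Z^*(x)|=1$, we have

$$t\|u\|^2\le\mu+tJ(x).\tag{4}$$

This is trivial if $u=0$. Otherwise $z$ is suboptimal, so $0<\Delta(x)\le2B\mu$. Then either $J(x)=1$ or $\mu>t$, and (4) follows from $\|u\|\le1$.

Take $\ell(z,x,y)=t\,y^\top u+t^2J(x)/2$ and $r(z,x)=t\mu/2$. By (3) and (4),

$$\log\mathbb E\big[e^{-\ell(z,x,Y)}\mid X=x\big]\le-t\mu+\frac{t^2}2\big(\|u\|^2-J(x)\big)\le-\frac{t\mu}2,$$

so (2) holds. Since $\pi^*\in\Pi$, the ERM policy $\hat\pi$ satisfies $\sum_i\ell(\hat\pi(X_i),X_i,Y_i)\le\frac{t^2}2\sum_iJ(X_i)$. Lemma 1, Jensen's inequality, and Assumption 2 now give

$$\frac{nt}{12B}\operatorname{Regret}(\hat\pi)\le\log N(\Pi)+\frac{nt^2}2(2\gamma t)^\alpha=nt^{2+\alpha}\Big(1+\frac{(2\gamma)^\alpha}2\Big).$$

Rearranging proves the claim. ∎

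**Proof of Corollary 1.** Let $K=|\mathcal Z^\angle|$. Natarajan's lemma gives $N(\Pi)\le(2nK^2)^\eta$. For IERM, $\pi_f(x)$ is determined by the $K(K-1)$ queries "$(z-z')^\top f(x)\le0$?" over distinct vertices $z,z'$. Sauer's lemma therefore gives $N(\Pi_{\mathcal F})\le(2nK^2)^\nu$. Moreover, $\Pi_{\mathcal F}$ contains the optimal policy $\pi_{f^*}$. Both claims follow from Theorem 2. ∎

**Proof of Theorem 3.** We use HKM's instances, up to normalization, and bound the testing error by the method of Assouad and Le Cam (see Tsybakov 2009, Chapter 2).

For a vertex $z$, let $\bar z$ be its projection onto the convex hull of the other vertices, and let $w(z)=(\bar z-z)/\|\bar z-z\|$. Every vertex $z'\ne z$ satisfies the projection inequality $w(z)^\top(z'-\bar z)\ge0$, so

$$w(z)^\top(z'-z)\ge\rho.\tag{5}$$

Take $x_i$ and $z_i^\pm$ as in Definition 2. Put $m=\eta-1$, $\zeta=(m/n)^{1/(2+\alpha)}<1$, and $q=\zeta^\alpha/m$, so that $q\zeta^2=1/n$.

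For $b\in\{\pm1\}^m$, define a distribution as follows. Give each of $x_1,\dots,x_m$ mass $q$, and give $x_\eta$ the remaining mass. At $x_\eta$, set $Y=w(z_\eta^+)$. At $x_i$ with $i\le m$, draw a random sign $S$ with mean $b_i\zeta$ and set

$$Y=\frac{\zeta+S}2\,w(z_i^+)+\frac{\zeta-S}2\,w(z_i^-).$$

Then $\|Y\|\le1$ and $f^*(x_i)=\zeta w(z_i^{b_i})$. By (5), the unique optimal decisions are $z_i^{b_i}$ at $x_i$ and $z_\eta^+$ at $x_\eta$, so $\Pi$ contains an optimal policy. Also, $\Delta\ge\zeta\rho$ on $\{x_1,\dots,x_m\}$, a set of mass $\zeta^\alpha$, and $\Delta(x_\eta)\ge\rho$. Hence $\mathbb P(0<\Delta(X)\le\delta)\le(\delta/\rho)^\alpha$ for all $\delta>0$, as required.

Let $Q_b$ be the law of $\mathcal D$, identified with its mass function. By (5), the regret under $b$ is at least

$$\zeta\rho q\sum_{i=1}^mQ_b\big(\hat\pi(x_i)\ne z_i^{b_i}\big).\tag{6}$$

Suppose $b$ and $b'$ differ only in coordinate $i$. Summing over datasets and using $n\ge2$,

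$$\sum\sqrt{Q_bQ_{b'}}=\big(1-q+q\sqrt{1-\zeta^2}\big)^n\ge(1-1/n)^n\ge\frac14.$$

On each dataset, $\hat\pi(x_i)$ is wrong for at least one of $b$ and $b'$. By Cauchy–Schwarz, the two error probabilities therefore add up to at least

$$\sum\min(Q_b,Q_{b'})\ge\frac{\big(\sum\sqrt{Q_bQ_{b'}}\big)^2}{\sum\max(Q_b,Q_{b'})}\ge\frac1{32}.$$

The average of (6) over $b$ is thus at least $\zeta\rho qm/64=\rho\zeta^{1+\alpha}/64$, and so some $b$ has at least this regret. ∎

### A.4. Fast Rates for ETO (Section 3.2)

**Proof of Theorem 4.** Let $R=f^*(X)^\top(\pi_{\hat f}(X)-\pi^*(X))$ and $\varepsilon=\|\hat f(X)-f^*(X)\|$. Because $\pi_{\hat f}$ is optimal for $\hat f$,

$$R\le(f^*(X)-\hat f(X))^\top(\pi_{\hat f}(X)-\pi^*(X))\le2B\varepsilon.$$

Because $\pi_{\hat f}(X)$ is a vertex, $R>0$ implies $0<\Delta(X)\le R$. Together these give

$$R\le2B\varepsilon\,\mathbb I\{0<\Delta(X)\le2B\varepsilon\}.\tag{7}$$

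Let $W\ge0$ be independent of $X$, with $\mathbb P(W\ge\delta)=\min\{1,C_1e^{-C_2a_n\delta^2}\}$ for $\delta>0$. Given $X$, the error $\varepsilon$ is stochastically dominated by $W$. (It suffices to compare tails at rational $\delta$, so a single null set of $x$ is excluded.) The right side of (7) is nondecreasing in $\varepsilon$. Therefore

$$\mathbb ER\le\mathbb E\big[2BW\,\mathbb I\{0<\Delta(X)\le2BW\}\big]\le2B(2\gamma)^\alpha\,\mathbb EW^{1+\alpha},$$

where the second step applies Assumption 2 given $W$. The proof is completed by

$$\mathbb EW^{1+\alpha}\le C_1\int_0^\infty(1+\alpha)\delta^\alpha e^{-C_2a_n\delta^2}\,d\delta=C_1\,\Gamma\!\left(\tfrac{3+\alpha}2\right)(C_2a_n)^{-\frac{1+\alpha}2}.\qquad∎$$

**Proof of Corollary 2.** As noted after the statement, we may assume $\kappa\ge1$. Let $L=5\nu\log(nd+1)\ge1$. Theorem 1 and Jensen's inequality give $\mathbb E_{\mathcal D}e^{n\mathcal E/(24L)}\le e$. By Assumption 3, Fubini's theorem, and Markov's inequality, for almost all $x$ and all $\delta>0$,

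$$\mathbb P\big(\|\hat f_{\mathcal F}(x)-f^*(x)\|\ge\delta\big)\le\mathbb P(\kappa\mathcal E\ge\delta^2)\le e\cdot e^{-n\delta^2/(24\kappa L)}.$$

Apply Theorem 4 with $C_1=e$, $C_2=1$, and $a_n=n/(24\kappa L)$. ∎
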